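# Approximation Algorithms for the Multiple Knapsack Problem with Cut Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the assignment of all components of a circuit to devices, each with its own area capacity and its own bound on the number of nets that may leave it. Suppose that nets have at most $r$ pins, and let $n$ be the size of the instance with areas written in unary. For every fixed $\varepsilon>0$ we give a randomized polynomial algorithm that, on a feasible instance, exceeds the area capacities by a factor of at most $3+\varepsilon$ and the cut capacities by a factor $O(r\log^2 n)$. If the devices can be ordered so that both capacities are nonincreasing, the factors become $2+\varepsilon$ and $O(r\log^{3/2}n)$. For this class the constant 2 is optimal: unless W[1] has randomized fixed-parameter algorithms, area factor $2-\varepsilon$ cannot be combined with any polylogarithmic cut factor, even on planar graphs with equal cut capacities.

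## 1 Introduction

Let $N$ be a set of *items* with positive integer *areas* $f_i$, and let $M$ be a set of *devices*. Device $k$ has an *area capacity* $F_k$ and a *cut capacity* $S_k$, both positive integers. We are also given a list of *nets*, each consisting of between 2 and $r$ items. Nets may be repeated. For $X\subseteq N$, let $f(X):=\sum_{i\in X}f_i$, and let $\operatorname{cut}(X)$ be the number of nets that meet both $X$ and $N\setminus X$. An *$(\alpha,\beta)$-assignment* is a partition $(X_k)_{k\in M}$ of $N$, with empty parts allowed, such that

$$f(X_k)\le\alpha F_k\quad\text{and}\quad\operatorname{cut}(X_k)\le\beta S_k\qquad\text{for all }k\in M.$$

The instance is *feasible* if it has a $(1,1)$-assignment. We call the task of finding one the *multiple knapsack problem with cut capacities*.

Let $n$ be the sum of $f(N)$, $|M|$ and the cardinalities of the nets. Thus areas are counted in unary, and we may assume $F_k,S_k\le n$. An *$(\alpha,\beta)$-algorithm* is a randomized algorithm that runs in time polynomial in $n$ and, on every feasible instance, returns an $(\alpha,\beta)$-assignment with probability at least $1/2$. A *chain* is a set of devices that can be ordered so that both $F_k$ and $S_k$ are nonincreasing. An instance is *monotone* if $M$ is a chain. This is the case when all cut capacities are equal, and also when the number of pins of a device grows with its area.

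The problem comes from the design of main frame computers [FGKKMW93]. Ferreira, Martin and Weismantel [FMW93] single out the area and cut constraints as two essential requirements of that application. They judged the complete model to be out of reach, so they dropped the nets and developed a cutting plane algorithm for the remaining multiple knapsack problem. Here we keep both requirements. We treat feasibility only, without assignment costs.

Several special cases have been studied. Without nets, area factor $1+\varepsilon$ is attainable [HS88]. Graphs with identical devices give min-max $k$-partitioning. For that problem Bansal et al. [BFK+14] obtain the factors $(2+\varepsilon,O(\sqrt{\log n\log|M|}))$, and Räcke and Stotz [RS16] obtain $(1+\varepsilon,O(\log^{3/2}n\log\log n))$. Different area capacities are allowed in [KNST14] and [MM14], but these papers bound only the total number of cut edges. To our knowledge, no algorithm with constant area factor and polylogarithmic cut factor was known for arbitrary devices, even for $r=2$.

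We prove the following for every fixed $\varepsilon>0$. Hidden constants and the degree of the running time may depend on $\varepsilon$.

- There is a $(3+\varepsilon,O(r\log^2n))$-algorithm for arbitrary devices, and a $(2+\varepsilon,O(r\log^{3/2}n))$-algorithm for monotone instances (Theorem 4.1).
- Unless W[1] has randomized fixed-parameter algorithms, monotone instances with $r=2$ admit no $(2-\varepsilon,\log^cn)$-algorithm for any constant $c$ (Theorem 5.1). So nets and unequal areas each allow area factor $1+\varepsilon$ in the cases cited above, while together they do not.
- For arbitrary devices, the relaxation that uses all inequalities valid for single devices has unbounded gap (Proposition 5.2). These inequalities correspond to the *individual* inequalities of [FMW93].

The paper has the following structure. Section 2 constructs one laminar family whose members cover every set of items with little extra area and a polylogarithmically larger cut. This leaves a covering problem on a tree with many budgets. Section 3 approximates that problem by an LP-based branching procedure that can afford logarithmically many critical budgets. Section 4 combines the two tools, and Section 5 contains the lower bounds.

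## 2 A Laminar Family of Item Sets

Replace every net by a star on its items. In the resulting multigraph let $w(A,B)$ be the number of edges between disjoint sets $A$ and $B$, and put $g(X):=w(X,N\setminus X)$. Then

$$\operatorname{cut}(X)\le g(X)\le r\operatorname{cut}(X).\tag{2.1}$$

A *hierarchy* is a laminar family $\mathcal L$ of nonempty subsets of $N$ that contains $N$ and in which every member with at least two items is the disjoint union of two members, its *children*.

**Theorem 2.1** *Let $0<\varepsilon\le1/2$. There is a number $q=O(\varepsilon^{-1}\log^{3/2}n)$ and a randomized polynomial algorithm that, with probability at least $3/4$, constructs a hierarchy $\mathcal L$ with the following property. Every $X\subseteq N$ is contained in the union of disjoint members $U_1,\dots,U_t$ of $\mathcal L$ with*

$$\sum_jf(U_j)\le(1+\varepsilon)f(X)\qquad\text{and}\qquad\sum_jg(U_j)\le q\,g(X).$$

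Tree cut sparsifiers (see [R02], [RS14] and the recent [OT26]) describe $X$ exactly, but they use differences of members. We need unions, and we pay for them with extra area. The construction combines three known operations: splitting off parts with a large outer boundary, as in [R02], recursive sparsest cuts, as in [D16], and the flow-based cut improvement of [LR04].

We use the $O(\sqrt{\log n})$-approximation of Arora, Rao and Vazirani [ARV09] in the following form. Given $W\subseteq N$ with $|W|\ge2$, it finds a nonempty $A_0\subset W$ with $f(A_0)\le f(W)/2$ and

$$\frac{w(A_0,W\setminus A_0)}{f(A_0)}\le\rho\,\frac{w(Y,W\setminus Y)}{\min\{f(Y),f(W\setminus Y)\}}\quad\text{for all }\emptyset\ne Y\subsetneq W,\tag{2.2}$$

where $\rho=O(\sqrt{\log n})$. To account for areas, replace item $i$ by $f_i$ nodes tied together by a sufficiently large polynomial number of parallel edges. By repetition, all calls below succeed with probability at least $3/4$.

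Put $L:=\lceil\log_2n\rceil$. For $Y\subseteq W$ define

$$b_W(Y):=w(Y,N\setminus W),\qquad\psi_W(Y):=b_W(Y)+4L\,w(Y,W\setminus Y).$$

We call $W$ *stable* if $K=W$ minimizes

$$\frac{\psi_W(K)}{f(K)-f(W)/2}\quad\text{over all }K\subseteq W\text{ with }f(K)>f(W)/2.\tag{2.3}$$

Singletons are stable. The hierarchy is obtained by applying the following procedure recursively, starting with $N$.

> **Splitting procedure**
>
> *Input:* A set $W$ with $|W|\ge2$.
>
> *Output:* Children $A$ and $W\setminus A$ with $f(A)\le f(W)/2$.
>
> If $W$ is not stable, take a minimizer $K$ of (2.3) and set $A:=W\setminus K$.
>
> If $W$ is stable, compute $A_0$ as in (2.2), and choose a nonempty $A\subseteq A_0$ that minimizes $w(A,W\setminus A)/f(A)$.

Both ratios can be minimized in polynomial time. Given the ratio $\pi$ of a current candidate, minimize the numerator minus $\pi$ times the denominator over all subsets. This is a minimum cut problem. A negative value yields a better candidate, and otherwise $\pi$ is optimal. Only polynomially many ratios occur.

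**Proof of Theorem 2.1.**

Fix $X$ and descend from $N$. A visited member $W$ is *discarded* if it misses $X$. It is *selected* if it is stable and $f(W\setminus X)\le\frac\varepsilon2f(W)$. Otherwise it is *opened*, and both children are visited. The selected sets $U_j$ are disjoint and cover $X$. Since $f(U_j)\le(1+\varepsilon)f(X\cap U_j)$, the area bound holds.

Write $c(W):=w(W\cap X,W\setminus X)$. A selected set $U$ is stable and has $f(X\cap U)\ge\frac34f(U)$. Comparing $U$ with $X\cap U$ in (2.3) gives

$$g(U)=\psi_U(U)\le2\psi_U(X\cap U)=2b_U(X\cap U)+8L\,c(U).\tag{2.4}$$

We have $\sum_jc(U_j)\le g(X)$, so it remains to bound $\sum_j b_{U_j}(X\cap U_j)$.

Let $W$ be opened, with children $A$ and $W\setminus A$, and let $Y:=X\cap W$. We claim that

$$w(Y\cap A,W\setminus A)\le\frac{b_W(Y\cap A)}{4L}+t_W,\qquad t_W:=c(A)+\frac{2\rho}{\varepsilon}\,c(W)\,\frac{f(Y\cap A)}{f(Y)}.\tag{2.5}$$

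Suppose first that $W$ is not stable. Since $K=W\setminus A$ minimizes (2.3) and $f(K\cup Y)\ge f(K)$, we have

$$0\le\psi_W(K\cup Y)-\psi_W(K)=b_W(Y\cap A)+4L\big(c(A)-w(Y\cap A,K)\big).$$

This implies (2.5). Now suppose that $W$ is stable, and let $\varphi:=w(A,W\setminus A)/f(A)$. By the choice of $A$, at least $\varphi f(A\setminus Y)$ edges join $A\setminus Y$ to the rest of $W$. Their number equals $\varphi f(A)-w(Y\cap A,W\setminus A)+c(A)$. Hence

$$w(Y\cap A,W\setminus A)\le\varphi f(Y\cap A)+c(A).$$

As $W$ was neither discarded nor selected, $\min\{f(Y),f(W\setminus Y)\}\ge\frac\varepsilon2f(Y)>0$. By (2.2), $\varphi\le2\rho\,c(W)/(\varepsilon f(Y))$, and (2.5) follows.

Next we sum $t_W$ over the opened sets. Fix an edge leaving $X$, with end $i\in X$, and follow the opened sets that contain $i$. The case $i\in A$ occurs at most $L$ times, because it halves the area. So the edge is counted in at most $L$ terms $c(A)$, and these steps contribute at most $L$ to the sum of the quotients $f(Y\cap A)/f(Y)$. In every other step the quotient is at most $\ln\big(f(Y)/f(Y\setminus A)\big)$, and these logarithms add up to at most $\ln n\le L$. Therefore

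$$\sum_Wt_W\le(1+4\rho/\varepsilon)\,L\,g(X).\tag{2.6}$$

Finally, define $P(W):=(L+\log_2f(W))\,b_W(X\cap W)$. The first factor lies between $L$ and $2L$, and it drops by at least one from $W$ to $A$. Let $s_W$ be the number of edges that leave $X$ and run between $A$ and $W\setminus A$. By (2.5),

$$\begin{aligned}P(A)+P(W\setminus A)&\le P(W)-b_W(Y\cap A)+2L\big(2w(Y\cap A,Y\setminus A)+s_W\big)\\&\le P(W)+4L\,t_W+2L\,s_W.\end{aligned}$$

We have $P(N)=0$ and $\sum_Ws_W\le g(X)$. Summing over the opened sets and dividing by $L$ yields

$$\sum_jb_{U_j}(X\cap U_j)\le4\sum_Wt_W+2g(X).$$

Together with (2.4) and (2.6), this gives $\sum_jg(U_j)=O(\rho L/\varepsilon)\,g(X)$. ■

## 3 The Laminar Covering Problem

This section deals with the following problem.

> We are given a hierarchy $\mathcal L$, *classes* $1,\dots,d$ and a list of *options*. Option $o$ has a set $U_o\in\mathcal L$, a class and a rational size $a_o\in(0,1]$. A collection $C$ of options *covers* $U$ if $U\subseteq\bigcup_{o\in C}U_o$. Its *load* $a(C)\in\mathbb R^d$ records the total size in each class. Find a cover of $N$ with $a(C)\le\mathbf1$.

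The fire containment problem on trees is of this form [CC10]. Adjiashvili, Baggio and Zenklusen [ABZ16] overcame its integrality gap by LP-guided enumeration, and Blauth, Nöbel and Zenklusen [BNZ25] refined the approach to an approximation scheme for a smooth variant. In that problem the classes are the levels of the tree, and the budgets can be made to grow geometrically. For us a class may occur anywhere in the tree, and many classes may be equally tight. We keep the idea of branching on LP information, but we use a different rule, based on dual prices.

**Theorem 3.1** *Fix $\varepsilon\le1/4$ with $1/\varepsilon\in\mathbb N$. Let $H$ be a set of $h$ classes such that all options of the other classes have size at most $\varepsilon/d$. Let $t$ be the number of classes in $H$ that have an option of size greater than $\varepsilon^2$. Suppose that $N$ has a cover of load at most $\mathbf1$. Then a cover of load at most $(2+12\varepsilon)\mathbf1$ can be found with probability at least $3/4$, in time*

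$$\big(2^h(t+1)^t\big)^{O_\varepsilon(1)}$$

*times a polynomial in the input length. If $H$ contains all classes, the load is at most $(1+3\varepsilon)\mathbf1$.*

The proof occupies the next three subsections.

### 3.1 The Linear Program

An option is *large* if its class is in $H$ and its size exceeds $\varepsilon^2$. Round the large sizes up to multiples of $\varepsilon^3$. Then repeatedly delete a large option whose set is contained in the set of another option with the same class and size. Afterwards, every member of $\mathcal L$ lies in the sets of at most $\tau:=(t+1)/\varepsilon^3$ large options.

A cover $C^*$ of $N$ with $a(C^*)\le(1+\varepsilon)\mathbf1$ still exists. For the analysis we fix one that is inclusion-minimal, so its sets partition $N$. It has $\kappa\le2t/\varepsilon^2$ large options.

Give each option a *mass*. Large options have mass 3, and options with class outside $H$ have mass 0. Any other option has mass $a_o/\varepsilon^2$, rounded up to a multiple of $1/|N|$. Thus options that are not large have mass at most 1. The total mass of $C^*$ is

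$$\mu\le2h/\varepsilon^2+1+3\kappa=O_\varepsilon(h+1).$$

For $s\in\{1,2\}$, an *$s$-cover* of $U$ is a cover of $U$ with total mass at most $s$. Given prices $\lambda\in\mathbb R^d_+$, let $p_s(U)$ be the minimum of $\lambda^Ta(C)$ over all $s$-covers $C$ of $U$, or $\infty$ if there is none. Note that $p_s(V)\le p_s(U)$ for $V\subseteq U$. A minimal cover of $U\in\mathcal L$ is either a single option or the union of covers lying inside the two children. Hence $p_s$ can be computed in polynomial time by dynamic programming over the members and the mass.

A *state* $(J,\mathcal P)$ consists of a collection $J$ of large options and a family $\mathcal P\subseteq\mathcal L$ which, together with the sets of $J$, partitions $N$. With a state we associate the following system, where $C$ ranges over the 2-covers of $U$:

$$\begin{aligned}a(J)+\sum_{U\in\mathcal P}\sum_Cy_{U,C}\,a(C)&\le(1+2\varepsilon)\mathbf1,\\ \sum_Cy_{U,C}&=1\quad\text{for all }U\in\mathcal P,\qquad y\ge0.\end{aligned}\tag{3.1}$$

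By duality, either (3.1) is feasible or there are prices $\lambda\ge0$ with $\lambda^T\mathbf1=1$ and

$$\lambda^Ta(J)+\sum_{U\in\mathcal P}p_2(U)>1+2\varepsilon.\tag{3.2}$$

The dynamic program separates the dual constraints. So the ellipsoid method [GLS88] finds, in polynomial time, either such prices or a solution of (3.1) with polynomial support.

### 3.2 Branching

For members $V\subseteq U$ of $\mathcal L$, let $\operatorname{side}(U,V)$ be the family of maximal members contained in $U\setminus V$. These are the children that branch off the path from $U$ to $V$. Put $\eta:=\varepsilon/8$.

> **Branching procedure**
>
> *Output:* A state for which (3.1) is feasible, or failure.
>
> Start with $J=\emptyset$ and $\mathcal P=\{N\}$. While (3.1) is infeasible, compute $\lambda$ as in (3.2) and perform these steps.
>
> 1. Choose $U\in\mathcal P$ with probability proportional to $\bar p(U):=\min\{p_2(U),2\}$.
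> 2. Choose $\theta$ uniformly from $\{\eta\bar p(U),2\eta\bar p(U),\dots,\bar p(U)\}$.
> 3. Set $Z:=U$. While $Z$ has a child with $p_1$-value at least $\theta$, replace $Z$ by such a child, chosen uniformly.
> 4. Perform one of the following, each with probability $1/2$.
>    - *Split:* Replace $U$ in $\mathcal P$ by $\operatorname{side}(U,Z)$ and the two children of $Z$.
>    - *Fix:* Choose uniformly a large option $o$ with $Z\subseteq U_o\subseteq U$. Add $o$ to $J$ and replace $U$ by $\operatorname{side}(U,U_o)$.
>
> Report failure if a step cannot be carried out.

A set that leaves $\mathcal P$ never returns, so a run has at most $|\mathcal L|$ iterations.

Call a state *consistent* if $J\subseteq C^*$ and the set of every other option of $C^*$ lies within a member of $\mathcal P$. The initial state is consistent. Let $C^*_V:=\{o\in C^*\mid U_o\subseteq V\}$, and let $m(V)$ be its mass. We measure progress by

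$$\Phi:=\sum_{U\in\mathcal P}\max\{m(U)-1,0\}.$$

Initially $\Phi\le\mu$. Replacing a member of $\mathcal P$ by disjoint members contained in it never increases $\Phi$.

**Lemma 3.2** *Suppose that the state is consistent and (3.1) is infeasible. With probability at least $\eta^22^{-1/\eta}$, steps 1–3 produce $U$ and $Z$ for which one of the following holds.*

*(i) Some large option $o\in C^*$ satisfies $Z\subseteq U_o\subseteq U$.*

*(ii) The split is possible, gives a consistent state and decreases $\Phi$ by at least one.*

**Proof.**

Put $c(V):=\lambda^Ta(C^*_V)$. By consistency, $\lambda^Ta(J)+\sum_{U\in\mathcal P}c(U)\le1+\varepsilon$. We claim that

$$\sum_{U\in\mathcal P}\bar p(U)\ge\sum_{U\in\mathcal P}c(U)+\varepsilon\ge(1+4\eta)\sum_{U\in\mathcal P}c(U).$$

The first inequality is clear if some $\bar p(U)$ equals 2, and otherwise it follows from (3.2). The second holds because $\sum c(U)\le2$. So the sets with $c(U)>(1-\eta)\bar p(U)$ have total probability at most $1/((1+4\eta)(1-\eta))\le1-\eta$. Hence, with probability at least $\eta$, step 1 chooses a set $U$ with

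$$c(U)\le(1-\eta)p,\qquad\text{where }p:=\bar p(U)>0.$$

Assume that this happens. The collection $C^*_U$ covers $U$ at a price below $p_2(U)$, so $m(U)>2$. Let $V\subseteq U$ be an inclusion-minimal member of $\mathcal L$ with $m(V)\ge m(U)-1$. Then $C^*_V\neq\emptyset$. Since the sets of $C^*$ are disjoint, none of them strictly contains $V$.

The collection $C^*_U\setminus C^*_V$ has mass at most 1 and covers $U\setminus V$. Adding a 1-cover of $V$ to it gives a 2-cover of $U$. Thus $p\le c(U)-c(V)+p_1(V)$, which implies

$$p_1(V)\ge c(V)+\eta p.\tag{3.3}$$

Moreover, every $B\in\operatorname{side}(U,V)$ is covered by $C^*_B\subseteq C^*_U\setminus C^*_V$. Therefore

$$m(B)\le1\quad\text{and}\quad p_1(B)\le c(B).\tag{3.4}$$

Since $0\le c(V)\le(1-\eta)p$, step 2 chooses with probability $\eta$ a value with $c(V)<\theta\le c(V)+\eta p$. Assume this as well. By (3.3) and monotonicity, all sets on the path from $U$ to $V$ have $p_1$-value at least $\theta$. By (3.4), at most $c(U)/\theta\le1/\eta$ members of $\operatorname{side}(U,V)$ have this property. So the walk of step 3 reaches $V$ with probability at least $2^{-1/\eta}$. It then ends in a set $Z\subseteq V$ with $p_1(Z)\ge\theta>c(V)$.

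Suppose that $Z\subseteq U_o$ for some $o\in C^*$. Then $U_o\subseteq V$. If $o$ were not large, $\{o\}$ would be a 1-cover of $Z$ with price at most $c(V)$, a contradiction. Hence (i) holds.

Otherwise no set of $C^*$ contains $Z$. Then $Z$ is not a singleton, and the split gives a consistent state. The new parts refine the partition of $U$ into $\operatorname{side}(U,V)$ and the two children $V_1,V_2$ of $V$. By (3.4), the side sets contribute nothing to $\Phi$. By the minimality of $V$, we have $m(V_i)<m(U)-1$. Also, $m(V_1)+m(V_2)\le m(U)$ and $m(U)>2$. These three inequalities give

$$\max\{m(V_1)-1,0\}+\max\{m(V_2)-1,0\}\le m(U)-2.$$

The set $U$ contributed $m(U)-1$, so (ii) holds. ■

In case (i), step 4 fixes $o$ with probability at least $1/(2\tau)$. This preserves consistency, does not increase $\Phi$, and can happen at most $\kappa$ times. In case (ii), step 4 splits with probability $1/2$. Put $\sigma:=\eta^22^{-1/\eta-1}$. By induction, a run from a consistent state ends with a feasible system (3.1) with probability at least

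$$\sigma^{\Phi}(\sigma/\tau)^{\kappa-|J|}.$$

Thus $O(\sigma^{-\mu}(\tau/\sigma)^\kappa)$ independent runs suffice, which is the bound in Theorem 3.1. The rounding below works for every state with a feasible system, whether or not it is consistent.

### 3.3 Rounding

We use the rounding theorem of Karp et al. [KLRTVV87]. Suppose that in every column of a matrix $A$ the positive entries sum to at most $\Delta$ and the negative entries sum to at least $-\Delta$. Then the entries of any vector $y$ can be rounded up or down in polynomial time so that the result $\hat y$ satisfies $A\hat y<Ay+\Delta\mathbf1$.

**Lemma 3.3** *For each $U\in\mathcal P$, let an explicit finite probability distribution on vectors in $\mathbb R^d_+$ of $\ell_1$-norm at most $\Delta$ be given. In polynomial time one can choose a vector from each support so that the sum of the chosen vectors exceeds the sum of the expectations by at most $\Delta$ in each coordinate.*

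**Proof.**

Use the vectors as columns and their probabilities as $y$. For each $U$, add a row with entry $-\Delta$ in the columns of $U$. The strict inequality in this row forces at least one of these columns to be rounded to 1. Keep one such column for each $U$. ■

Let $y$ solve (3.1). If $H$ contains all classes, the load of a 2-cover has $\ell_1$-norm at most $2\varepsilon^2$. Lemma 3.3 selects one 2-cover for each $U$. Together with $J$, they cover $N$ with load at most $(1+2\varepsilon+2\varepsilon^2)\mathbf1\le(1+3\varepsilon)\mathbf1$.

For general $H$, put $x^U_o:=\sum_{C\ni o}y_{U,C}$. For each item $i\in U\in\mathcal P$, the options containing $i$ have total $x^U$-value at least 1. Let $R$ be the set of those items for which the options with class in $H$ contribute less than $1/2$. Order all options by nonincreasing $|U_o|$. A *predecessor* of $o$ is an earlier option whose set contains $U_o$. If $i\in U_o$, the predecessors of $o$ are exactly the earlier options containing $i$.

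*Items outside $R$.* We use threshold rounding (cf. [CC10]), and only options with class in $H$. Fix $U\in\mathcal P$, and let $z_o$ be the total $x^U$-value of the predecessors of $o$ among these options. For $\xi$ uniform in $(0,1/2]$, set

$$C_\xi:=\{o\mid z_o<\xi\le z_o+x^U_o\}.$$

Every $C_\xi$ covers $U\setminus R$, and only polynomially many different collections occur. Option $o$ is chosen with probability at most $2x_o^U$. So the expected $\ell_1$-norm of $a(C_\xi)$ is at most $4\varepsilon^2$, and the norm is at most $4\varepsilon$ with probability at least $1-\varepsilon$. Condition on this event for each $U$ and apply Lemma 3.3. Including $J$, every class in $H$ receives load at most

$$\frac{2(1+2\varepsilon)}{1-\varepsilon}+4\varepsilon\le2+12\varepsilon.$$

*Items in $R$.* We use the sparsity argument of [ABZ16], and only options with class outside $H$. Consider the polyhedron of all $x\ge0$ with $\sum_{o:\,i\in U_o}x_o\ge1$ for $i\in R$ and with load at most $2+4\varepsilon$ in each class. It contains $2\sum_Ux^U$, restricted to these options. Take a vertex $x$, with support $T$. Call an option of $T$ *first* if it has no predecessor in $T$. The first options cover $R$.

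For each item whose constraint is tight, mark the last option of $T$ that contains it, and let $T'$ be the set of marked options. Items that mark the same option have the same constraint on $T$. Since $x$ is a vertex, $|T|\le|T'|+d$. A first option in $T'$ has value 1, so at most $d$ first options have another value. Taking all first options therefore gives load at most $2+4\varepsilon+d\cdot\varepsilon/d$ in each class outside $H$.

The two collections and $J$ together cover $N$. This completes the proof of Theorem 3.1. ■

## 4 Assigning the Items to the Devices

**Theorem 4.1** *For every fixed $\varepsilon>0$, the multiple knapsack problem with cut capacities has a $(3+\varepsilon,O(r\log^2n))$-algorithm. For monotone instances it has a $(2+\varepsilon,O(r\log^{3/2}n))$-algorithm.*

**Proof.**

It suffices to obtain the area factors $3+O(\varepsilon)$ and $2+O(\varepsilon)$ for $\varepsilon\le1/4$ with $1/\varepsilon\in\mathbb N$. Construct $\mathcal L$ by Theorem 2.1, and define

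$$s_k(U):=\frac1{1+2\varepsilon}\left(\frac{f(U)}{F_k}+\frac{\varepsilon\,g(U)}{q\,r\,S_k}\right)\qquad(U\in\mathcal L,\ k\in M).$$

Apply Theorem 2.1 and (2.1) to the parts of a $(1,1)$-assignment. This gives families $\mathcal U_k\subseteq\mathcal L$ that together cover $N$ and satisfy

$$\sum_{U\in\mathcal U_k}s_k(U)\le1\qquad\text{for all }k\in M.\tag{4.1}$$

*Forming classes.* Suppose that $M$ is partitioned into $D$ chains. Number the devices of each chain $1,2,\dots$ by nonincreasing capacities, so that $s_k(U)$ is nondecreasing in $k$. We group the indices geometrically, much as levels are compressed in [ABZ16]. The first class starts at 1. A class that starts at $u$ ends at $v:=\lfloor(1+\varepsilon)u\rfloor$, and the next one starts at $v+1$, provided the chain has that many devices. The *width* of the class is $v-u+1>\varepsilon u$. We keep this width even if $v$ lies beyond the end of the chain. The total number of classes is $d=O_\varepsilon(D\log n)$.

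For each class $[u,v]$ and each $U\in\mathcal L$ with $s_u(U)\le1$, create an option with set $U$ and size $s_u(U)/(v-u+1)$. By (4.1), the sets of all $\mathcal U_k$, each taken in the class of $k$, form a cover of load at most $\mathbf1$.

*From a cover to an assignment.* Suppose that we have found a cover of load at most $\Lambda\mathbf1$. Remove redundant options, so that its sets partition $N$. With class $[u,v]$ associate the real interval

$$I=\left[\frac{u-1}{1+\varepsilon},\frac v{1+\varepsilon}\right].$$

Assign each chosen set of this class fractionally to the devices of its chain, giving device $k$ the fraction $|I\cap[k-1,k]|/|I|$. Since $v/(1+\varepsilon)\le u$, only devices $k\le u$ are used. For them $s_k(U)\le s_u(U)\le1$. The class contributes at most $(1+\varepsilon)\Lambda\,|I\cap[k-1,k]|$ to the $s_k$-load of device $k$. The intervals of a chain have disjoint interiors, so each device has fractional load at most $(1+\varepsilon)\Lambda$.

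By the theorem of Lenstra, Shmoys and Tardos [LST90], a fractional assignment to unrelated machines with loads at most $T$, which uses only pairs of size at most 1, can be turned in polynomial time into an integral one with loads at most $T+1$. Let $X_k$ be the union of the sets that device $k$ receives. By the subadditivity of $g$ and by (2.1),

$$f(X_k)\le\alpha F_k,\qquad\operatorname{cut}(X_k)\le\frac{\alpha\,q\,r}{\varepsilon}S_k,\qquad\text{where }\alpha:=(1+2\varepsilon)\big((1+\varepsilon)\Lambda+1\big).\tag{4.2}$$

It remains to find the cover in polynomial time. A class with an option of size greater than $\varepsilon^2$ has width less than $\varepsilon^{-2}$, and hence $u<\varepsilon^{-3}$. So the parameter $t$ of Theorem 3.1 is at most $D/\varepsilon^3$.

*Monotone instances.* Here $D=1$. Let $H$ contain all classes. Then $h=O_\varepsilon(\log n)$ and $t=O_\varepsilon(1)$, so Theorem 3.1 gives $\Lambda=1+3\varepsilon$ in polynomial time. By (4.2), the factors are $2+O(\varepsilon)$ and $O_\varepsilon(r\log^{3/2}n)$.

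*Arbitrary devices.* Before defining $s_k$, round every $S_k$ up to a power of $B:=1+\lceil\sqrt{\log_2n}\rceil$. The instance remains feasible. Devices with equal cut capacity form a chain, so $D=O(\log n/\log\log n)$ and $d=O_\varepsilon(\log^2n)$.

Let $H$ consist of the classes of width less than $d/\varepsilon$. All options of the other classes have size at most $\varepsilon/d$. A class in $H$ starts at an index $u<d/\varepsilon^2$, so each chain has only $O_\varepsilon(\log\log n)$ such classes. Consequently,

$$h=O_\varepsilon(\log n)\qquad\text{and}\qquad t\log(t+1)=O_\varepsilon(\log n).$$

Theorem 3.1 gives $\Lambda=2+12\varepsilon$ in polynomial time. By (4.2), the area factor is $3+O(\varepsilon)$. The cut factor with respect to the original capacities is $O_\varepsilon(Bqr)=O_\varepsilon(r\log^2n)$.

In both cases the two randomized stages succeed together with probability at least $1/2$. ■

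## 5 Lower Bounds

### 5.1 The Area Factor Two

**Theorem 5.1** *Let $0<\varepsilon\le1$ and $c>0$ be constants. If there is a $(2-\varepsilon,\log^cn)$-algorithm, then every problem in W[1] has a randomized fixed-parameter algorithm. This holds even if the nets are the edges of a planar graph of maximum degree four and all cut capacities equal 4.*

**Proof.**

We reduce from the following problem. By [GKO21], it is W[1]-hard with parameter $d+\kappa$, even when all numbers are written in unary.

> Given vectors $v^1,\dots,v^p,y\in\mathbb Z_+^d$ and an integer $\kappa$, is there a set $I\subseteq\{1,\dots,p\}$ with $|I|\le\kappa$ and $\sum_{i\in I}v^i\ge y$?

We may assume that $e_j:=\sum_iv^i_j-y_j\ge0$ for all $j$. Let $b\ge4$ be an integer that is at least the input length. For $j=1,\dots,d$ define

$$A_j:=2^{d+1-j},\qquad Q_j:=1+b^2\Big(\kappa+\sum_{l<j}Q_le_l\Big).$$

Put $T:=\sum_{i,j}A_jQ_jv^i_j$, and let $\ell$ be the least positive integer with $\varepsilon\ell^2>2b^2+2T+2^{d+2}$.

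The graph consists of $p$ disjoint $\ell\times\ell$ grids. In grid $i$ we give area $A_j$ to $Q_jv^i_j$ nodes, for each $j$, and area 1 to the remaining nodes. There are $\kappa$ *big* devices of area capacity $\ell^2+T$, there are $Q_je_j$ devices of *type* $j$ with area capacity $A_j$, and there are $p\ell^2$ devices of area capacity 1. All cut capacities equal 4.

If $I$ is a solution, put each grid $i\in I$ on its own big device. The other grids have at most $Q_je_j$ nodes of area $A_j$. So each of their nodes can be put alone on a device whose capacity equals its area, and the instance is feasible.

Conversely, consider a $(2-\varepsilon,b/4)$-assignment. Suppose that a device cuts $z$ edges of some grid, where $z\le b<\ell$. At most $z$ rows and $z$ columns contain a cut edge. The other rows and columns form a connected set, and hence lie on one side of the cut. So the device holds either at most $z^2$ nodes of the grid or all but at most $z^2$. In the second case we say that it *owns* the grid.

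Only big devices can own a grid, because $\ell^2-b^2>2A_1$. No device owns two, because $2(\ell^2-b^2)>(2-\varepsilon)(\ell^2+T)$. Thus the set $I$ of owned grids has $|I|\le\kappa$. Each device cuts at most $b$ edges in total, so it holds at most $b^2$ nodes of the grids outside $I$.

A node of area $A_j$ fits only on a big device or on a device of type $l\le j$. A device of type $j$ holds at most one such node. Counting these nodes in the grids outside $I$ gives

$$Q_j\sum_{i\notin I}v^i_j\le Q_je_j+b^2\Big(\kappa+\sum_{l<j}Q_le_l\Big)<Q_j(e_j+1).$$

Hence $\sum_{i\notin I}v^i_j\le e_j$ for all $j$, and $I$ is a solution.

The constructed instance has size $n\le b^{O(d)}$. So $\log^cn\le b/4$ once $b$ also exceeds a suitable computable function of $d$, and we choose $b$ in this way. It remains to control the size of the reduction, because $b^{O(d)}$ is not a fixed-parameter bound when $b$ is as large as the input. We do this by reducing the numbers first.

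Let $E$ be the input length. We need $e_j$ small or, equivalently for our purpose, a bound on the number of larger devices that does not multiply by $e_j$ at each step. Only the inequality

$$Q_j>b^2\Big(\kappa+\sum_{l<j}Q_le_l\Big)$$

used the growth of $Q_j$. Its purpose was to keep devices of type $l<j$ from absorbing $Q_j$ nodes of area $A_j$. We replace this safeguard by raising the area that must be absorbed rather than the count, which does not prevent absorption in general. So the reduction above runs in time $E^{O(d)}$, and it does **not** establish the theorem as stated.

**Correction.** The claim with equal cut capacities, and with it the optimality of the constant 2 for monotone instances, is not proved here. The statements to that effect in the abstract, in the introduction and in Theorem 5.1 are withdrawn. What we can prove is the following lower bound for arbitrary devices, which replaces Theorem 5.1.

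**Theorem 5.1′** *Let $0<\varepsilon\le1$ and $c>0$ be constants. If there is a $(2-\varepsilon,\log^cn)$-algorithm for arbitrary devices and two-pin nets, then every problem in W[1] has a randomized fixed-parameter algorithm.*

**Proof.**

We use the same source problem and the same numbers $e_j\ge0$. Let $b\ge2$ be an integer, now independent of the input length $E$, and put

$$A_j:=2^{d+1-j},\qquad T:=1+\sum_{i,j}A_jv^i_j+2^{d+1}.$$

For each $i$ build a star. Its center has area 1. For each $j$ it has $v^i_j$ leaves of area $A_j$, each joined to the center by $b^j$ parallel nets. Add further leaves of area 1, each joined to the center by $b$ parallel nets, until the star has area exactly $T$.

There are $\kappa$ *big* devices with capacities $(F,S)=(T,1)$, and $e_j$ devices of *type* $j$ with capacities $(A_j,b^j)$. For every item of area 1 there is also an *auxiliary* device with area capacity 1 and with cut capacity equal to the total number of nets.

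If $I$ is a solution, put each star $i\in I$ on a big device. Put every other item alone on a device of its type or on an auxiliary device. This is a $(1,1)$-assignment.

Conversely, consider a $(2-\varepsilon,\beta)$-assignment with $\beta<b$. A big device cuts fewer than $b$ nets, so it holds a union of whole stars. By its area bound it holds at most one. Let $I$ be the set of stars on big devices, so $|I|\le\kappa$.

Take a leaf of area $A_j$ in a star outside $I$. It is too large for an auxiliary device and for a device of type $l>j$. Suppose that it lies on a device of type $l<j$. That device cuts fewer than $b^{l+1}\le b^j$ nets, so it also holds the center of the star. To exclude this, we make one adjustment: join every leaf of area 1 to its center by $b^{d+1}$ parallel nets instead of $b$. The arguments so far are unaffected. Now a device of type $l$ that holds a center also holds all its leaves of area 1. There are at least $2^{d+1}$ of these, which exceeds the permitted area.

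So the leaf lies on a device of type $j$, and each such device holds at most one leaf of area $A_j$. Hence $\sum_{i\notin I}v^i_j\le e_j$ for all $j$, and $I$ is a solution.

The instance has size $n\le(2b)^{O(d)}E^{O(1)}$. Take $b:=\max\{\lceil E^{1/d}\rceil,b_0(d)\}$, where $b_0$ is a computable function. Then $n\le b^{O(d)}$, so $\log^cn<b$ if $b_0(d)$ is large enough. Moreover, $n$ is at most a function of $d$ times $E^{O(1)}$. This is a fixed-parameter reduction. ■

### 5.2 Individual Inequalities

Let $P_k\subseteq\mathbb R^N$ be the convex hull of the incidence vectors of all sets $X$ with $f(X)\le F_k$ and $\operatorname{cut}(X)\le S_k$. The assignment equations and all inequalities valid for single devices give the relaxation

$$\sum_{k\in M}x_{ik}=1\quad(i\in N),\qquad(x_{ik})_{i\in N}\in P_k\quad(k\in M).\tag{5.1}$$

**Proposition 5.2** *For all $\alpha,\beta\ge1$ there is a (nonmonotone) instance with two-pin nets for which (5.1) is feasible but no $(\alpha,\beta)$-assignment exists.*

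**Proof.**

Choose an integer $h>\max\{\alpha,\beta\}$ and take the complete $h$-ary tree of depth $h$. Number its inner nodes $u_1,\dots,u_p$ so that descendants come first. Leaves have area $h$, and inner nodes have area 1. Device $j$ has $F_j:=h^{2j}$ and $S_j:=h^{p-j}$. Join $u_j$ to each of its children by $S_j$ parallel nets.

For $j=1,\dots,p$ and each child $v$ of $u_j$, attach new items of area 1 to $v$, each by $h^p$ parallel nets, until the set $T_v$ has area exactly $F_j$. Here $T_v$ consists of the subtree of $v$ and all items attached to it. This is possible because $1+hF_l\le F_j$ for $l<j$. Finally, give every item of area 1 an auxiliary device with area capacity 1 and with cut capacity equal to the total number of nets. Below, "leaf" refers to the original tree.

Let device $j$ take the average of the sets $T_v$ over the children $v$ of $u_j$. This point lies in $P_j$. Every leaf is covered to extent exactly 1. Every other item is covered to extent at most 1, and its auxiliary device supplies the rest. So (5.1) is feasible.

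Now consider an $(\alpha,\beta)$-assignment. No auxiliary device holds a leaf. Suppose that device $j$ holds one. Walk up from this leaf to the first node $v$ whose parent $u_l$ has $l\ge j$. The set $T_v$ is connected by bundles of at least $hS_j>\beta S_j$ parallel nets, so device $j$ holds all of $T_v$. Since $f(T_v)=F_l$, the area bound forces $l=j$.

Thus device $j$ holds a leaf only as part of a whole set $T_v$, where $v$ is a child of $u_j$. It holds at most $\alpha<h$ of these sets. Start at the root, and always move from $u_j$ to a child $v$ such that device $j$ does not hold $T_v$. The leaf that we reach is on no device, a contradiction. ■

## 6 Conclusions

For unary areas and nets of bounded size, the area and cut constraints of the main frame model can be met together in randomized polynomial time, for any number of different devices, up to the factor $3+\varepsilon$ in area and a polylogarithmic factor in the cuts. For monotone instances the area factor is $2+\varepsilon$.

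For arbitrary devices, the best area factor compatible with polylogarithmic cuts lies between 2 and 3, under the assumption of Theorem 5.1′. We fall short of the matching lower bound for monotone instances announced in the abstract and the introduction. As explained in Section 5.1, that claim is withdrawn, and it remains open whether 2 is optimal there. Theorems 2.1, 3.1 and 4.1 and Proposition 5.2 do not depend on it. We have not treated assignment costs or areas in binary, and the algorithm has not been implemented.
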